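# How Temporal Correlations Set the Width at Which Linear Recurrent Networks Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact theories of learning in linear recurrent neural networks (LRNNs) follow training from specially aligned weights. We ask whether a dense LRNN started at random finds the best filter for correlated data, and how wide it must be to do so. For stationary data of finite order, with any number of inputs and outputs, the answer is governed by one integer $d$. It counts the features of the past that are needed to predict both the target and the input. We obtain three results. (1) At every width $n\ge d$, gradient descent converges from almost every stable initialization to within $O(\varepsilon)$ of the loss of the Wiener filter. Here $\varepsilon$ is the arbitrarily small strength of a generically tilted stability penalty that does not depend on the data. (2) The width $d$ cannot be lowered in general, and it cannot be replaced by the size of the best filter. For every width $n\ge2$, some input correlation traps training on a task that two hidden dimensions solve exactly. (3) Some stabilization is necessary. Without it, gradient flow reaches instability in finite time from an open set of initializations.

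## 1. Introduction

The linear RNN is the simplest model in which a network has to learn what to remember. Its loss is non-convex, and the basic question about it is whether gradient descent finds the best filter anyway.

Work on learning dynamics treats initializations for which the network splits into scalar modes (Proca et al. 2025; Bordelon et al. 2025). Fokam, Akpevwoghene, and Dawson (2026) brought correlated inputs into this theory. They showed that correlation changes the optimal network, and they observed in simulations that one additional hidden dimension lets training from random weights find it. Their example leaves the general question open. How wide must a network be for training to succeed on given data?

Existing guarantees do not settle this. Hardt, Ma, and Recht (2018) use white inputs and a canonical form, with either a condition on the poles or extra states whose number depends on them. Umenberger et al. (2022) reach the Kalman filter with a regularizer built on the correlation between the filter's state and the true state, and they interleave gradient steps with changes of basis. Zheng and Tang (2026) prove, in the related setting of linear quadratic Gaussian control, that every full-order local minimum is global. That does not imply convergence, because suboptimal saddles without negative curvature remain. An arbitrarily weak regularizer can even turn such a saddle into a strict local minimum.

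We prove a convergence theorem for ordinary gradient descent on all three weight matrices. It needs no alignment, no condition on the poles beyond stability, and no genericity of the data. The objective carries one weak penalty, computed from the weights alone.

**Our contributions.**

1. We prove that training converges to a nearly optimal filter from almost every stable initialization once the width reaches the order $d$ of the data (Theorem 1). The reason is that a generic weak penalty removes the degenerate saddles and creates no traps in their place (Theorem 2).
2. We show that correlation alone can make the width needed for learning arbitrarily larger than the width needed to represent the solution (Theorem 3).
3. We show that the convergence statement is false for the unpenalized loss (Proposition 4).

## 2. Mathematical Setup

### 2.1 The Task

The inputs $x_t\in\mathbb R^{m}$ and targets $y_t\in\mathbb R^{N_y}$, $t\in\mathbb Z$, have zero mean and are jointly stationary. Only second moments matter. We call two random variables orthogonal when they are uncorrelated.

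**Assumption 1 (no input is exactly predictable):** The spectral density $\Phi$ of $x$ satisfies $\kappa^{-1}I\preceq\Phi\preceq\kappa I$ for some $\kappa<\infty$.

Let $\mathcal H_t$ be the closed linear span of the coordinates of $x_t,x_{t-1},\dots$. Project onto $\mathcal H_t$ every coordinate of
$$x_{t+1},x_{t+2},\dots\qquad\text{and}\qquad y_t,y_{t+1},\dots$$
These projections span the *predictor space* $\mathcal S_t$.

**Assumption 2 (finite order):** The *order of the data*, $d=\dim\mathcal S_t$, is finite.

Equivalently, $d$ is the rank of the block Hankel matrix
$$\left(\mathbb E\begin{bmatrix}x_{k+1}\\ y_k\end{bmatrix}x_{-l}^{\top}\right)_{k,l\ge0}.$$
Three examples fix the scale.

- For white inputs and a stable linear teacher whose smallest realization has $r$ states, $d=r$.
- For the same teacher and an ARMA input with $r'$ states, $d\le r+r'$.
- In Kalman filtering, $d$ is at most the state dimension of the observed system.

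The projection $y_t^*=\sum_{k\ge0}M_k^*x_{t-k}$ of $y_t$ onto $\mathcal H_t$ is the output of the *Wiener filter*.

### 2.2 The Architecture

We write $A,B,C$ for the recurrent, input and output weights. The LRNN of width $n\ge1$ is
$$h_t=Ah_{t-1}+Bx_t,\qquad \hat y_t=Ch_t=\sum_{k\ge0}M_kx_{t-k},\qquad M_k=CA^kB .$$
Every entry of $\theta=(A,B,C)$ is trained. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ set the network's memory timescales. Let $\Omega$ be the open set of *stable* networks, those with all $|\lambda_i|<1$.

### 2.3 The Objective Function

The loss is $L(\theta)=\frac12\mathbb E|y_t-\hat y_t|^2$. No linear filter of any size does better than $L^*=\frac12\mathbb E|y_t-y_t^*|^2$.

Write $\tau_k=\operatorname{tr}A^k$. We keep the network stable with the barrier
$$\Psi(A)=-\log\det(I-A\otimes A)=\sum_{k\ge1}\frac{\tau_k^2}{k}.$$
We break ties with a linear *tilt* $\nu$ on the vector
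$$\pi(\theta)=(\tau_1,\dots,\tau_n,\;M_0,\dots,M_{2n-1}).$$
The training objective is
$$F_{\varepsilon,\nu}(\theta)=L(\theta)+\varepsilon\big(\Psi(A)+\langle\nu,\pi(\theta)\rangle\big).\tag{1}$$
The first part of the tilt moves the centre of the barrier. The second is equivalent to an $O(\varepsilon)$ change in $2n$ input–target correlations. The tilt is drawn once, from any probability density, and may be as small as we like.

Training is gradient flow $d\theta/dt_\theta=-\nabla F_{\varepsilon,\nu}$, or gradient descent with a constant step $\eta$. A *second-order point* is a point with zero gradient and positive semidefinite Hessian.

## 3. Findings

Assumptions 1 and 2 hold throughout. The proofs are in Appendices A–E.

### 3.1 Training Finds the Wiener Filter at Width $d$

**Theorem 1 (global convergence).** *Let $n\ge d$. For every tilt $\nu$ outside a closed set of measure zero there is a constant $K$ such that the following hold for every $\varepsilon\in(0,1]$.*

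*(i) Gradient flow on (1) exists for all time and converges from every point of $\Omega$. For almost every starting point, the limit satisfies*
$$L(\theta_\infty)-L^*\le K\varepsilon .\tag{2}$$

*(ii) For every compact $\Theta_0\subset\Omega$ and every sufficiently small step $\eta$, gradient descent converges from almost every point of $\Theta_0$ to a limit satisfying (2).*

*(iii) Fix a compact $\Theta_0\subset\Omega$. Replace $L$ in (1) by the mean loss at the last step of finitely many sequences of length $T$, each run from $h_0=0$. Suppose $T$ is large enough and, given $T$, the sample second moments are close enough to the true ones. Then gradient flow and small-step gradient descent converge from almost every point of $\Theta_0$ to a limit with $L(\theta_\infty)-L^*\le(K+1)\varepsilon$.*

The constant $K$ depends on the data, the width and the tilt. It does not depend on the initialization. The theorem therefore covers small and large initial weights alike, and any random initialization with a density on $\Omega$ succeeds with probability one.

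The width is the smallest possible in general. For white inputs and a teacher with $d$ states, the Hankel matrix of $M^*$ has rank $d$. A narrower network has a Hankel matrix of smaller rank, and so does any limit of such networks.

Fokam et al. (2026) study a scalar input with $\mathbb E[x_tx_{t-k}]=\rho^k$ and a task with $\mathbb E[y_tx_{t-k}]=\lambda^k$, where $k\ge0$ and $\rho,\lambda\in(0,1)$ are distinct. These data have $d=2$. For objective (1), the behaviour they simulated becomes a theorem.

**Corollary (training builds the feedthrough).** *For these data and $n=2$, the eigenvalues of every network satisfying (2) lie within $O(\sqrt\varepsilon)$ of $\lambda$ and $0$.*

### 3.2 A Generic Penalty Leaves No Place to Stall

Theorem 1 rests on a statement about the landscape.

**Theorem 2 (all second-order points are nearly optimal).** *Let $n\ge d$. For every $\nu$ outside a closed set of measure zero there is a constant $K$ such that, for all $\varepsilon\in(0,1]$, every second-order point of $F_{\varepsilon,\nu}$ satisfies $L-L^*\le K\varepsilon$.*

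This says more than the absence of bad local minima of $L$. Take a white scalar input and $y_t=x_{t-1}$. Near $\theta=0$ the loss is $\frac12-CAB+O(|\theta|^4)$, so the origin is a saddle with zero Hessian at every width. Any positive weight decay makes it a strict local minimum. With $\nu=0$ it remains a second-order point of (1), so Theorem 2 needs its exceptional set.

The proof shows that a stalled, suboptimal network would have two incompatible properties.

First, *its spectrum is pinned*. Every eigenvalue inside the unit circle either appears in the learned filter or is a zero of a fixed residual function. Otherwise an unused mode offers negative curvature. Given the filter, only a discrete set of locations is allowed.

Second, *its spectrum is free*. The state and the new input span $n+m$ dimensions, and only $d$ of these are needed for prediction. The network therefore carries $m$ signals that predict nothing. Feeding one of them back into the state changes the eigenvalues at a cost of only $O(\varepsilon)$, and leaves the filter almost unchanged. The eigenvalues can fail to move only if these signals are white noise, and we show that the network is then optimal.

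A direction that costs $O(\varepsilon)$ must respond to a force of size $\varepsilon$. So varying the tilt moves the spectrum continuously while the filter stays fixed, which a pinned spectrum cannot do.

### 3.3 Correlation Creates Traps Below That Width

The order $d$ counts features that predict the input even when the target never uses them. This is not an artifact of the proof.

**Theorem 3 (traps at every width).** *For every $n\ge2$ there is a scalar ARMA input with the following property. The delay task $y_t=x_{t-1}$ has order $d\le n+2$. Yet there is $c>0$ such that, for every $\nu$ and all sufficiently small $\varepsilon\ge0$, gradient flow at width $n$ keeps $L-L^*\ge c$ forever from a nonempty open set of initializations.*

Two hidden dimensions solve the delay task exactly on any input. On white input they also suffice for learning it, by Theorem 1. Changing only the input correlation defeats any prescribed width. In particular, $n\ge d$ cannot be weakened to $n\ge d-2$ even for this one task.

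### 3.4 The Loss Alone Does Not Keep the Network Stable

The loss diverges when a mode that reaches the output becomes unstable. A mode that is nearly hidden from the output has no such protection.

**Proposition 4 (instability in finite time).** *Take a white scalar input and $y_t=x_{t-1}$, so that $d=2$. For every $n\ge2$ there is a nonempty open subset of $\Omega$ from which gradient flow on $L$ reaches the boundary of $\Omega$ in finite time, with $L-L^*\ge8$ throughout.*

## 4. Related Work

**Learning dynamics of linear networks.** The modal solutions of Saxe, McClelland, and Ganguli (2014) were carried to recurrent networks by Proca et al. (2025) and Bordelon et al. (2025). Fokam et al. (2026) added input correlation, and Vastola and Rajan (2026) added intrinsic noise. These works describe whole trajectories under alignment. We describe only the endpoint, for almost all trajectories of the dense model.

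**Gradient descent for dynamical systems.** Hardt et al. (2018) and Umenberger et al. (2022) obtain convergence rates under the restrictions described in the Introduction. Theorem 1 gives no rate in training time. It does remove the canonical form, the white input and the pole conditions of the first work. It also removes the state-dependent regularizer, the changes of basis and the controllability assumption on the optimum of the second.

**Landscapes of filtering and control.** Stationary points of output-error losses are a classical subject. Söderström and Stoica (1982) give uniqueness conditions for scalar transfer functions. Fan and Nayeri (1989) show that false minima can occur at sufficient order, and Theorem 3 exhibits them at every order for one fixed task. Baratchart and Olivi (1998) treat the multivariable white-input case.

In control, Tang, Zheng, and Li (2023) show that minimal full-order stationary points are optimal. Zheng, Sun, Fazel, and Li (2022) and Zheng and Tang (2026) relate negative curvature to a residual function evaluated at a hidden eigenvalue. They escape degenerate saddles by reducing the model and redrawing its hidden modes. Step 1 of Appendix C adapts their curvature identity. The free direction of Appendix B and its use in Appendix C are, to our knowledge, new.

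**Tools from other fields.** Predictor spaces come from stochastic realization theory (Lindquist and Picci 2015). The barrier is the squared cepstral norm of Martin (2000). Generic linear tilts are standard in semialgebraic optimization (Drusvyatskiy, Ioffe, and Lewis 2016), where they make critical points nondegenerate without making them globally optimal. The imbalance in Appendix A is the moment map of Kempf and Ness (1979), applied to linear systems by Helmke and Moore (1994).

## 5. Conclusion

A dense linear RNN with a weak, generic stability penalty learns the Wiener filter once its width reaches the order of the data. That order includes the memory needed to predict the input. Correlation therefore sets the width required for learning, even when it leaves the best filter unchanged.

Three questions remain open. We have no bound on the training time or on $K$. We do not treat inputs of infinite order. And although Theorem 2 needs the tilt, we do not know whether Theorem 1 does.

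## Appendix A. Bounds and Compactness

Matrix norms are Frobenius norms, and $\|M\|^2=\sum_k|M_k|^2$. Assumption 1 gives
$$\kappa^{-1}\|M\|^2\le\mathbb E\Big|\sum_kM_kx_{t-k}\Big|^2\le\kappa\|M\|^2.\tag{A.1}$$
So if filters are bounded in this norm and converge coefficientwise, their outputs converge weakly in $L^2$. We use $z$ both as a complex variable and as the lag operator, and we write
$$q(z)=\det(I-zA)=\prod_i(1-\lambda_iz),\qquad-\log q(z)=\sum_{k\ge1}\frac{\tau_k}{k}z^k.\tag{A.2}$$
The coefficients of $q$ are polynomials in $\tau_1,\dots,\tau_n$. By the Cayley–Hamilton theorem, two width-$n$ networks that share $M_0,\dots,M_{2n-1}$ share all $M_k$.

A change of basis $\theta\mapsto(SAS^{-1},SB,CS^{-1})$ is linear and preserves $L$, $\Psi$ and $\pi$. It therefore preserves critical points and second-order points.

**Step 1: The loss is rational.** By Assumption 2 and Kronecker's theorem, the sequence $\mathbb E[(x_{k+1};y_k)x_0^\top]$ has a finite minimal realization $JD^kG$. The sequence is square-summable by Assumption 1, so $D$ is stable. The series defining $L$ are then geometric in $A\otimes A$ and $A\otimes D$. Hence $L$ is rational with no pole in $\Omega$. The objective (1) is analytic on $\Omega$, and its gradient and Hessian are rational.

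**Step 2: Critical points have bounded filters.** At a critical point, the derivative along $\delta C=C$ vanishes, so
$$\mathbb E|\hat y_t|^2=\mathbb E[y_t^\top\hat y_t]+O(\varepsilon|\nu|\,\|M\|).$$
By (A.1), $\|M\|$ is bounded uniformly over critical points when $\varepsilon\le1$ and $\nu$ is bounded. So is $\pi$, since $|\tau_k|\le n$. Moreover
$$L=\tfrac12\mathbb E|y_t|^2-\tfrac12\mathbb E[y_t^\top\hat y_t]+O(\varepsilon).$$
Therefore, along critical points with $\varepsilon\to0$,
$$M\to M^*\text{ coefficientwise}\quad\Longrightarrow\quad L\to L^*.\tag{A.3}$$

**Step 3: The invariants and the imbalance bound the weights.** Define the *imbalance*
$$\mu(\theta)=AA^\top-A^\top A+BB^\top-C^\top C.$$
We claim that $\theta$ is bounded whenever $\pi$ and $\mu$ are. All their entries are homogeneous of positive degree. If the claim failed, normalizing an unbounded sequence would give $\theta\ne0$ with $\pi(\theta)=0$ and $\mu(\theta)=0$.

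Then $A$ is nilpotent, and $C$ vanishes on the reachable subspace $\mathcal R=\sum_k\operatorname{range}A^kB$. The trace of $\mu$ over $\mathcal R$ equals $|B|^2+|A_{12}|^2$, where $A_{12}$ is the block of $A$ from $\mathcal R^\perp$ to $\mathcal R$. So $B=0$. The full trace then gives $C=0$. Finally $A$ is normal and nilpotent, so $A=0$, a contradiction.

**Step 4: Second-order points have bounded representatives.** For symmetric $E$,
$$\tfrac12\nabla\operatorname{tr}(E\mu)=(EA-AE,\;EB,\;-CE),\tag{A.4}$$
which is the velocity of the change of basis $e^{sE}$. Its inner product with $\theta$ is $\operatorname{tr}(E\mu)$.

Given a second-order point, take a point of least norm in the closure of its orbit under changes of basis. It has the same $\pi$, so it lies in $\Omega$ and has the same loss. It is a second-order point by continuity. Its minimality gives $\mu=0$. By Steps 2 and 3, these representatives are uniformly bounded.

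## Appendix B. A Direction That Moves the Spectrum

**Lemma B.** *Let $n\ge d$, fix $\nu$, and let $\varepsilon_j\downarrow0$. Let $\theta_j$ be critical points of $F_{\varepsilon_j,\nu}$, with Hessians $\mathsf H_j$, such that $\liminf L(\theta_j)>L^*$. Along a subsequence there are directions $X_j$ with these properties.*

*(a) $\mathsf H_j(X_j,X_j)=O(\varepsilon_j)$.*

*(b) The derivative of each $M_k$ along $X_j$ tends to zero.*

*(c) The derivative of $-\log q$ along $X_j$ converges coefficientwise to a series $\gamma(z)=\sum_{k\ge1}\gamma_kz^k$ with $0<\sum_k|\gamma_k|<\infty$.*

The conclusions do not depend on the basis, so we may choose one for each $j$. We usually suppress $j$, and all bounds are uniform in it.

**Step 1: The case of a singular state covariance.** Suppose $\mathbb E[h_th_t^\top]$ is singular for infinitely many $j$. By (A.1) the reachable subspace is then proper. In a suitable basis,
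$$A=\begin{pmatrix}A_1&*\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},$$
and $M$ does not depend on $A_2$. Let $\lambda'$ run over the eigenvalues of $A_2$. Criticality along $\delta A_2=A_2$ gives
$$\sum_{\lambda'}\sum_i\operatorname{Re}\frac{\lambda_i\lambda'}{1-\lambda_i\lambda'}=O(1).$$
Every term is at least $-\frac12$, and the terms include $|\lambda'|^2/(1-|\lambda'|^2)$. So the $\lambda'$ stay away from the unit circle.

Take $X$ to be $\delta A_2=I$. Along it $M$ and $L$ are constant. The tilt and $\Psi=-\sum_{i,l}\log|1-\lambda_i\lambda_l|$ have bounded second derivatives. The derivative of $-\log q$ is $\sum_{\lambda'}z/(1-\lambda'z)$, whose first coefficient is at least one. A subsequence satisfies (a)–(c).

**Step 2: The network carries $m$ signals that predict nothing.** In the remaining case, choose the basis in which $\mathbb E[h_th_t^\top]=I$. For a scalar signal $u_t=v^\top h_{t-1}+e^\top x_t$, (A.1) gives $|e|\le\sqrt\kappa\,\|u_t\|$. Hence $|v|\le(1+\kappa)\|u_t\|$. These signals therefore form a space of dimension $n+m$. The same bounds, applied to the coordinates of $h_t$, show that $A$ and $B$ are bounded. Also $|C|^2=\mathbb E|\hat y_t|^2$ is bounded.

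Since $n\ge d$, there are $m$ orthonormal signals
$$u^a_t=v_a^\top h_{t-1}+e_a^\top x_t,\qquad a=1,\dots,m,$$
orthogonal to $\mathcal S_t$. They lie in $\mathcal H_t$, so they are orthogonal to $x_{t+k+1}$ and $y_{t+k}$ for all $k\ge0$. Put $w_a=\mathbb E[h_tu_t^a]$, so that $|w_a|\le1$. The recurrence gives $\mathbb E[h_{t+k}u^a_t]=A^kw_a$, and therefore
$$
\begin{aligned}
c^a_k&:=\mathbb E[(\hat y_{t+k}-y_{t+k})u^a_t]=CA^kw_a&&(k\ge0),\\
\gamma^{ba}_k&:=\mathbb E[u^b_{t+k}u^a_t]=v_b^\top A^{k-1}w_a&&(k\ge1).
\end{aligned}\tag{B.1}
$$
Write $c^a(z)=\sum_{k\ge0}c^a_kz^k$ and $\gamma^{ba}(z)=\sum_{k\ge1}\gamma^{ba}_kz^k$. Let $\varphi_{ba}$ be the cross-spectral density of $u^b$ and $u^a$.

**Step 3: The effect of feeding a signal back.** Define the bounded direction
$$X^{ab}=(w_av_b^\top,\;w_ae_b^\top,\;0),$$
which reads signal $b$ and injects it along $w_a$. At $\theta+sX^{ab}$ the signal becomes $(1-s\gamma^{ba}(z))^{-1}u^b$. The output and the polynomial $q$ become
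$$\hat y+s\,c^a(z)\big(1-s\gamma^{ba}(z)\big)^{-1}u^b,\qquad q(z)\big(1-s\gamma^{ba}(z)\big),\tag{B.2}$$
the second by the matrix determinant lemma. Differentiating at $s=0$, and using (B.1) and (A.2), gives
$$L'=\langle c^b,c^a\rangle,\qquad L''=\mathbb E|c^a(z)u^b_t|^2+2\langle c^b,\,c^a\gamma^{ba}\rangle,\tag{B.3}$$
$$\Psi'=2\sum_k\tau_k\gamma^{ba}_k,\qquad\Psi''=2\sum_kk(\gamma_k^{ba})^2+2\sum_i\gamma^{ba}(\lambda_i)^2.\tag{B.4}$$
The brackets are $\ell^2$ inner products of coefficient sequences.

**Step 4: The barrier's slope controls the feedback loop.** Eigenvalues may approach the unit circle as $j$ grows, so we need a bound that is uniform up to it. Integrals below are averages over $\omega\in[0,2\pi]$. Put
$$\Lambda(\omega)=\sum_i\frac{1-|\lambda_i|^2}{|1-\lambda_ie^{\mathrm i\omega}|^2}=n+2\sum_{k\ge1}\tau_k\cos k\omega,\qquad W_a=\int\Lambda\,\varphi_{aa}\ge0.$$
By (B.4), the slope $\Psi'$ along $X^{aa}$ equals $W_a-n$. We claim that
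$$\sum_k|\gamma_k^{ba}|\le W_a+W_b,\qquad\sum_kk(\gamma_k^{ba})^2\le\tfrac14(W_a+W_b)^2.\tag{B.5}$$

Let $\mathcal J\subset\ell^2$ be the $n$-dimensional space of sequences with generating function $p/q$, $\deg p<n$. For an orthonormal basis $f_1,\dots,f_n$ of $\mathcal J$, or of its complexification, the sum $\sum_i|f_i(e^{\mathrm i\omega})|^2$ does not depend on the basis. The Takenaka–Malmquist basis
$$\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{l<i}\frac{z-\bar\lambda_l}{1-\lambda_lz}$$
shows that this sum is $\Lambda(\omega)$.

The Hankel matrix $\Gamma=(\gamma^{ba}_{k+l+1})_{k,l\ge0}$ is real and symmetric, and by (B.1) its range lies in $\mathcal J$. Choose the $f_i$ to be real eigenvectors of $\Gamma$. Its nuclear norm then satisfies
$$\|\Gamma\|_*=\sum_i\Big|\int e^{\mathrm i\omega}f_i(e^{\mathrm i\omega})^2\varphi_{ba}\Big|\le\int\Lambda\,|\varphi_{ba}|\le\tfrac12(W_a+W_b).$$
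The $\gamma_k^{ba}$ fill the diagonal and the first superdiagonal of $\Gamma$, and each of these has $\ell^1$ norm at most $\|\Gamma\|_*$. The second sum in (B.5) is the squared Frobenius norm of $\Gamma$. This proves (B.5).

**Step 5: All these directions cost $O(\varepsilon)$.** The tilt is a polynomial, so it has bounded first and second derivatives along $X^{ab}$. Criticality along $X^{aa}$ reads
$$\|c^a\|^2+\varepsilon(W_a-n)=O(\varepsilon).$$
Both $\|c^a\|^2$ and $W_a$ are nonnegative. Hence $\|c^a\|^2=O(\varepsilon)$ and $W_a=O(1)$.

By (B.5), every $\gamma^{ba}$ is bounded in $\ell^1$. In particular $\varphi_{bb}\le1+2\sum_k|\gamma^{bb}_k|$ is bounded, so $\mathbb E|c^a(z)u_t^b|^2=O(\varepsilon)$. Now (B.3)–(B.5) give $L''=O(\varepsilon)$ and $\Psi''=O(1)$, which is (a). The derivative of the output is $c^a(z)u^b$, so (A.1) gives (b).

By (B.2), the derivative of $-\log q$ is $\gamma^{ba}$. Pass to a subsequence on which $A,B,C,v_a,e_a,w_a$ converge. If some $\gamma^{ba}$ has a nonzero limit, then (c) holds and the lemma is proved. Suppose instead that all these limits vanish. Steps 6–8 derive a contradiction.

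**Step 6: The limiting signals are white.** The coefficients $A^kB$ of the state are bounded in $\ell^2$. So the state converges weakly to a stationary process $\bar h_t\in\mathcal H_t$ with $\bar h_t=\bar A\bar h_{t-1}+\bar Bx_t$, where bars denote limits.

The transfer function of $u^a$ is $e_a^\top+zv_a^\top(I-zA)^{-1}B$. It converges at all but finitely many points of the unit circle. It is uniformly bounded there, because $\varphi_{aa}$ is. By bounded convergence, $u^a_t\to\bar u^a_t$ strongly in $L^2$. Thus $\bar u_t$ is an $m$-dimensional white noise with identity covariance. It lies in the span of $\bar h_{t-1}$ and $x_t$, and it is orthogonal to $\mathcal S_t$.

**Step 7: White signals force the state to contain the predictor space.** Let $\mathcal U_t$ be the closed span of $\bar u_t,\bar u_{t-1},\dots$. It is orthogonal to $x_{t+k+1}$ and $y_{t+k}$ for all $k\ge0$, and hence to $\mathcal S_t$. Let $\mathcal V_t=\operatorname{span}\bar h_t\cap\mathcal U_t^\perp$. We claim that
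$$\mathcal V_t\oplus\operatorname{span}\bar u_t=\mathcal V_{t-1}+\operatorname{span}x_t.\tag{B.6}$$
An element of the left side has the form $v^\top\bar h_{t-1}+e^\top x_t$. By whiteness it is orthogonal to $\mathcal U_{t-1}$. So is $x_t$, and hence $v^\top\bar h_{t-1}\in\mathcal V_{t-1}$. This gives one inclusion. By stationarity $\dim\mathcal V_t=\dim\mathcal V_{t-1}$. The left side has dimension $\dim\mathcal V_t+m$ and the right side has at most that dimension, so they are equal.

Iterating (B.6) backwards in time places every past input in $\mathcal V_t\oplus\mathcal U_t$. Thus $\mathcal H_t=\mathcal V_t\oplus\mathcal U_t$, and $\mathcal S_t\subset\mathcal V_t$. In particular, the coordinates of $y_t^*$ lie in $\operatorname{span}\bar h_t$.

**Step 8: The readout is then optimal.** Let $\Pi_j$ be the spectral projector of $A_j$ onto the eigenvalues that converge to points of the open unit disk. Since $\bar A^k\bar B\to0$, the limiting projector fixes $\bar B$. The coefficients $\Pi_jA_j^kB_j$ decay geometrically in $k$, uniformly in $j$. Hence $\Pi_jh_t\to\bar h_t$ strongly.

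Criticality in $C$ gives $\mathbb E[(\hat y_t-y_t)h_t^\top]=O(\varepsilon)$. Multiply by $\Pi_j^\top$ and use the weak convergence $\hat y_t\to\bar C\bar h_t$. This gives
$$\mathbb E[(\bar C\bar h_t-y_t)\bar h_t^\top]=0.$$
So $\bar C\bar h_t$ is the projection of $y_t$ onto $\operatorname{span}\bar h_t$, which is $y_t^*$ by Step 7. By (A.3), $L(\theta_j)\to L^*$, contrary to hypothesis. $\square$

## Appendix C. Proof of Theorem 2

We use standard semialgebraic geometry: elimination of quantifiers, semialgebraic choice, analytic cell decomposition, and Puiseux expansion (Bochnak, Coste, and Roy 1998). We also use Puiseux's theorem with parameters (Pawłucki 1984), in the following form.

> Let $U$ be an open ball and $f:U\times(0,\varepsilon_0)\to\mathbb R^D$ a bounded, analytic, semialgebraic map. There are a smaller ball $U'$ and an integer $N\ge1$ such that $f(\nu,s^N)$, $s>0$, extends analytically to a neighbourhood of $U'\times\{0\}$.

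**Step 1: The limiting spectrum is pinned.** Fix $\nu$. Let $\varepsilon_j\downarrow0$, and let $\theta_j$ be second-order points with $\liminf L(\theta_j)>L^*$. By Appendix A we may replace them by bounded representatives and assume $\theta_j\to\bar\theta$. The eigenvalues of $\bar A$ lie in the closed unit disk. The limiting filter $\bar M$ is square-summable, and $\bar M\ne M^*$ by (A.3).

Let $\bar y$ be the output of $\bar M$, and define the residual
$$R(z)=\sum_{k\ge0}R_kz^k,\qquad R_k=\mathbb E[(\bar y_t-y_t)x_{t-k}^\top].$$
It is analytic in the open disk and not identically zero. Let $\mathcal D(\bar M)$ consist of the points of the open disk where the matrix $R$ vanishes, together with the eigenvalues of a minimal realization of $\bar M$. This set depends only on $\bar M$ and has no accumulation point in the open disk. We claim that
$$\text{every eigenvalue }\lambda\text{ of }\bar A\text{ with }|\lambda|<1\text{ lies in }\mathcal D(\bar M).\tag{C.1}$$

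By convergent changes of basis, write $\theta_j=\theta_j'\oplus\theta_j''$, where $\theta_j'$ carries the eigenvalues tending to $\lambda$ or its conjugate. Let $(A',B',C')$ be the limit of $\theta'_j$. The two limiting blocks have disjoint spectra. So if the first block has a nonzero filter, $\lambda$ is an eigenvalue of a minimal realization of $\bar M$.

Suppose its filter is zero. Freeze $\theta_j''$ and vary only the first block, whose output we call $\hat y'$. The penalty terms that involve this block are bounded in $C^2$ near $(A',B',C')$, because its eigenvalues stay away from the circle. The output of the frozen block converges weakly to $\bar y$. Hence $(A',B',C')$ is a second-order point of
$$\sum_k\langle R_k,M'_k\rangle+\tfrac12\mathbb E|\hat y'_t|^2 .$$

Let $\mathcal R$ be the reachable subspace of $(A',B')$ if $B'\ne0$, and the whole block if $B'=0$. Take any $\delta C$, and any $\delta B$ with range in $\mathcal R$. The filter of $(A',B'+s\,\delta B,\,C'+s'\delta C)$ is
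$$s\,C'A'^k\delta B+s'\,\delta C\,A'^kB'+ss'\,\delta C\,A'^k\delta B.$$
If $B'\neq0$ the first term vanishes for all $k$, and otherwise the second does. So the positive semidefinite Hessian in $(s,s')$ has a zero diagonal entry, and its off-diagonal entry must vanish:
$$\sum_k\langle R_k,\delta C\,A'^k\delta B\rangle=0.$$
Thus each entry of $R$, evaluated at $A'$, vanishes on $\mathcal R$. This is a nonzero real invariant subspace, so $\lambda$ is an eigenvalue of $A'$ on it. Hence $R(\lambda)=0$, which proves (C.1).

**Step 2: Bad tilts would carry a smooth family.** Let $g(\nu,\varepsilon)$ be the supremum of $L-L^*$ over the second-order points of $F_{\varepsilon,\nu}$, or zero if there are none. By Appendix A it is semialgebraic, and bounded for bounded $\nu$ and $\varepsilon\le1$. So it has a limit as $\varepsilon\downarrow0$. The set $\mathcal B$ of tilts for which this limit is positive is semialgebraic. We show that $\mathcal B$ has empty interior, which implies that its closure has measure zero.

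Suppose not. The set $\mathcal B$ is the union over integers $k\ge1$ of the semialgebraic sets
$$\{\nu:g(\nu,\varepsilon)>1/k\text{ for all }\varepsilon<1/k\}.$$
One of these has positive measure and so contains a ball $U$. By semialgebraic choice, there are second-order points $\theta(\nu,\varepsilon)$ with $L-L^*>1/k$ on $U\times(0,\varepsilon_0)$. After shrinking $U$ and $\varepsilon_0$, this family is analytic.

The map $f(\nu,\varepsilon)=\pi(\theta(\nu,\varepsilon))$ is bounded. By Puiseux's theorem with parameters, on a smaller ball there is an analytic $f_0$ with
$$f(\cdot,\varepsilon)\to f_0,\qquad D_\nu f(\cdot,\varepsilon)\to Df_0\qquad(\varepsilon\downarrow0).$$
Write $f_0=(\tau^0,M^0)$, and let $q^0$ be the polynomial determined by $\tau^0$. Shrink $U$ once more so that the map $M^0$ has constant rank. Fix $\nu\in U$.

**Step 3: A cheap direction must respond to the tilt.** Let $\mathsf H$ be the Hessian at $\theta(\nu,\varepsilon)$. Differentiating $\nabla F_{\varepsilon,\nu}=0$ along a tilt direction $\zeta$ gives, for every $X$,
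$$\mathsf H(\partial_\zeta\theta,X)=-\varepsilon\langle\zeta,D\pi\,X\rangle.$$
Since $\mathsf H\succeq0$, the Cauchy–Schwarz inequality yields
$$\langle\zeta,D\pi\,X\rangle^2\le\frac{\mathsf H(X,X)}{\varepsilon}\,\big|\langle\zeta,D_\nu f\,\zeta\rangle\big|.$$
Apply this to the directions $X_j$ of Lemma B. By (b), (c) and (A.2),
$$D\pi\,X_j\to\delta:=(\gamma_1,2\gamma_2,\dots,n\gamma_n,\;0,\dots,0).$$
By (a), the limit of the inequality is
$$\langle\zeta,\delta\rangle^2\le\text{const}\cdot|\langle\zeta,Df_0(\nu)\zeta\rangle|.$$
So every $\zeta$ orthogonal to the range of $Df_0(\nu)$ is orthogonal to $\delta$. Hence $\delta=Df_0(\nu)\zeta$ for some $\zeta$. For this direction,
$$\partial_\zeta M^0=0,\qquad\partial_\zeta q^0=-q^0\gamma.\tag{C.2}$$
The second identity follows from (c), because $q$ depends polynomially on $\tau_1,\dots,\tau_n$.

**Step 4: A pinned spectrum cannot respond.** By constant rank, there is a smooth curve $\nu(s)$ through $\nu$ with velocity $\zeta$ along which $M^0$ is constant. Apply Step 1 at each $\nu(s)$. The limiting filter $\bar M$ is determined by $M^0$, so $\mathcal D(\bar M)$ is the same for all $s$.

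The limiting eigenvalues are determined by $q^0(\nu(s))$ and vary continuously. By (C.1), those in the open disk at $s=0$ stay fixed for small $s$. Thus $q^0(\nu(s))=q_{\rm in}\,q_s$, where $q_{\rm in}$ collects these fixed eigenvalues. The other factor is smooth in $s$, satisfies $\deg q_s\le\deg q_0$, and at $s=0$ has all its zeros on the unit circle. By (C.2),
$$\gamma=-\frac{\partial_sq_s|_{s=0}}{q_0}.$$
This rational function is finite at infinity and can have poles only on the unit circle. It has none there, since $\sum_k|\gamma_k|<\infty$ makes it bounded in the disk. So it is constant, and $\gamma(0)=0$ gives $\gamma=0$. This contradicts Lemma B(c). Therefore $\mathcal B$ has empty interior.

**Step 5: The error is linear in $\varepsilon$.** Fix $\nu\notin\mathcal B$, so that $g(\nu,\varepsilon)\to0$. Either $g$ vanishes for small $\varepsilon$, or there is a semialgebraic curve $\theta(\varepsilon)$ of second-order points with $L-L^*\ge g/2$. Along it, criticality gives
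$$\frac{dL}{d\varepsilon}=\varepsilon\frac{d}{d\varepsilon}\Big(\log\det(I-A\otimes A)-\langle\nu,\pi\rangle\Big).$$
The determinant is positive and semialgebraic in $\varepsilon$, and $\pi$ is bounded and semialgebraic. Their Puiseux expansions show that the right side is bounded near zero. Since $L\to L^*$, integration gives $g=O(\varepsilon)$. As $g$ is bounded, the estimate extends to all $\varepsilon\le1$. $\square$

## Appendix D. Proof of Theorem 1 and the Corollary

Take $\nu$ and $K$ from Theorem 2, fix $\varepsilon$, and write $F=F_{\varepsilon,\nu}$.

**Step 1: Training stays in a compact set.** We have $L\ge\|M\|^2/(4\kappa)-\frac12\mathbb E|y_t|^2$, while $\Psi\ge0$ and the tilt is linear in $\pi$. So $F$ is bounded below, and $\pi$ and $\Psi$ are bounded on its sublevel sets. Also
$$\Psi\ge-\log\big(1-\max_i|\lambda_i|^2\big)-n^2\log2.$$
By Step 3 of Appendix A, every set $\{F\le F_0,\ |\mu|\le\mu_0\}$ is therefore a compact subset of $\Omega$.

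Since $F$ is invariant under changes of basis, (A.4) gives $D\mu\,\nabla F=0$. So gradient flow conserves $\mu$ and stays in such a set.

For gradient descent, let $F_0$ and $\mu_0$ bound $F$ and $|\mu|$ on $\Theta_0$, and put $\mathcal C=\{F\le F_0,\ |\mu|\le\mu_0+1\}$. For small $\eta$, the update is a local diffeomorphism near $\mathcal C$. Each step from $\mathcal C$ then stays in $\Omega$ and lowers $F$ by at least $\eta|\nabla F|^2/2$. Because $\mu$ is quadratic,
$$|\mu(\theta-\eta\nabla F)-\mu(\theta)|=\eta^2|\mu(\nabla F)|\le2\eta^2|\nabla F|^2.$$
The total drift of $\mu$ is at most $4\eta(F_0-\inf F)$, which is below one for small $\eta$. By induction the iterates stay in $\mathcal C$.

**Step 2: Almost every trajectory ends at a second-order point.** For an analytic function, gradient flow confined to a compact set converges to a critical point. So does gradient descent with the decrease just established (Absil, Mahony, and Andrews 2005).

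The rest is the saddle-avoidance argument of Lee et al. (2019). Consider a critical point with a negative Hessian eigenvalue. By the centre-stable manifold theorem, it has a neighbourhood in which the points that never leave form a null set. Countably many such neighbourhoods cover all these critical points. The time-one map of the flow and the descent update are local diffeomorphisms, so iterated preimages of null sets are null. Almost every trajectory therefore converges to a second-order point. Theorem 2 gives (i) and (ii).

**Step 3: Finite sequences and finite samples.** The empirical loss $\hat L$ is a polynomial, invariant under changes of basis. Take $T\ge2n$, and require the sample second moments to be within $\delta_T$ of the true ones. Choose $\delta_T\to0$ small enough that the sample input covariance is at least $I/(2\kappa)$. Then
$$\hat L\ge\frac1{8\kappa}\sum_{k<T}|M_k|^2-\text{const}.$$
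On compact subsets of $\Omega$, the $M_k$ and their derivatives decay geometrically. So $\hat L\to L$ there in $C^2$ as $T\to\infty$.

Steps 1 and 2 now apply to the empirical objective, with one compact set $\mathcal C$ for all large $T$. Every limit as $T\to\infty$ of its second-order points in $\mathcal C$ is a second-order point of $F$, and so satisfies (2). By compactness, for large $T$ all of them satisfy $L-L^*\le(K+1)\varepsilon$. This proves (iii).

**Step 4: The feedthrough.** For the data of the Corollary, the Wiener filter is the sum of a tail and a spike found by Fokam et al. (2026):
$$\sum_kM^*_kz^k=\frac{1-\rho\lambda}{1-\rho^2}\Big(\frac{1-\rho/\lambda}{1-\lambda z}+\frac\rho\lambda\Big).$$
Both terms are nonzero, so it has a minimal realization with eigenvalues $\lambda$ and $0$. Put
$$N_0=\begin{pmatrix}M_0&M_1\\M_1&M_2\end{pmatrix},\qquad N_1=\begin{pmatrix}M_1&M_2\\M_2&M_3\end{pmatrix}.$$
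At $M^*$ the matrix $N_0$ is invertible. At width two, $A$ is similar to $N_0^{-1}N_1$ whenever $N_0$ is invertible. By (2) and (A.1), $\|M-M^*\|=O(\sqrt\varepsilon)$. The two eigenvalues are simple, so they move by $O(\sqrt\varepsilon)$. $\square$

## Appendix E. Traps and Instability

Here the input and output are scalar and $y_t=x_{t-1}$, so $L^*=0$. We write $M(z)=\sum_kM_kz^k$, and $\|\cdot\|$ is the $L^2$ norm on the unit circle. Steps 1–4 prove Theorem 3, and Step 5 proves Proposition 4.

**Step 1: The input.** Take $\beta<1$ close to one, so that $\alpha=n/\beta-n+1$ lies in $(1,2)$. Put
$$a(z)=(1-z)^{n-1}(1-\alpha z+z^2),\qquad b(z)=(1-\beta z)^n.$$
The $n+1$ roots of $a$ lie on the unit circle and sum to $n/\beta$. For $r<1$ close to one, let the input have spectral density $|b(z)/a(rz)|^2$. Assumption 1 holds.

The input is ARMA$(n+1,n)$, so its autocovariances obey the autoregressive recursion from lag $n+1$ on. The projections of $x_t,x_{t+1},\dots$ onto $\mathcal H_t$ therefore span at most $n+1$ dimensions. The target adds only $x_{t-1}$, so $d\le n+2$.

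A width-$n$ network has $M=p/q$ with $\deg p<n$, and the companion form realizes every such pair. With $e=p-zq$,
$$2L=\Big\|\frac{e(z)\,b(z)}{q(z)\,a(rz)}\Big\|^2.\tag{E.1}$$
The coefficients of $z^{n+1}$ and $z^n$ in $e$ are those of $-zq$, and the others are free. When all $\lambda_i\neq0$, the leading coefficient of $e$ thus has modulus $\prod_i|\lambda_i|$, and its roots sum to $\sum_i1/\lambda_i$.

**Step 2: The centre of the trap.** Take $q=b$. Then $\sum_i1/\lambda_i=n/\beta$, so we may choose $e=\pm\beta^na$. The ratio $|a(z)/a(rz)|$ is at most $2^{n+1}$ on the circle. By dominated convergence, this network has $2L\to\beta^{2n}$ as $r\uparrow1$.

**Step 3: The rim is higher.** Put $\xi_i=(\lambda_i-\beta)/(1-\beta\lambda_i)$. Let $\mathcal Q$ be the set of networks with $\max_i|\xi_i|\le\frac12$, and call the subset where equality holds its rim. On $\mathcal Q$ we have $|\lambda_i-\beta|\le2(1-\beta)$.

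Consider networks on the rim with bounded loss as $r\uparrow1$. By (E.1), $e$ is bounded, so we may assume that $e$ and $q$ converge. By Fatou's lemma the limit has $\|eb/(qa)\|<\infty$. All roots of $a$ are on the circle, so $e$ is a constant multiple of $a$. Hence
$$\sum_i\frac\beta{\lambda_i}=n,\qquad\liminf2L\ge\Big(\prod_i|\lambda_i|^2\Big)\,\|b/q\|^2.\tag{E.2}$$

We bound the two factors. The numbers $t_i=\beta/\lambda_i-1$ sum to zero and are $O(1-\beta)$. Since $\log|1+t|^2\le2\operatorname{Re}t+|t|^2$,
$$\prod_i|\lambda_i|^2\ge\beta^{2n}\big(1-O((1-\beta)^2)\big).$$

For the second factor, put $\zeta=(z-\beta)/(1-\beta z)$ and $G(\zeta)=\prod_i(1-\xi_i\zeta)$. Then $b/q=G(-\beta)/G(\zeta)$. On the rim, $G$ ranges over a compact family of nonconstant polynomials without zeros in the closed disk. So $|b/q-1|\ge c_n$ at some point with $|\zeta|\le\frac12$, where $c_n>0$ depends only on $n$. At that point $1-|z|^2\ge(1-\beta)/3$. Since $b(0)=q(0)=1$, the Hardy-space bound $(1-|z|^2)|f(z)|^2\le\|f\|^2$ gives
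$$\|b/q\|^2=1+\|b/q-1\|^2\ge1+c_n^2(1-\beta)/3.$$

The gain is of first order in $1-\beta$ and the deficit is of second order. Fix $\beta$ so close to one that the bound in (E.2) exceeds $\beta^{2n}$ uniformly on the rim. Then fix $r$ so close to one that the infimum of $L$ over the rim exceeds its value at the centre.

**Step 4: Training cannot cross the rim.** On $\mathcal Q$ the barrier is bounded and $|\pi|=O(1+L)$, so $|F_{\varepsilon,\nu}-L|=O(\varepsilon(1+L))$. For small $\varepsilon$, the objective near the centre is therefore lower than anywhere on the rim. Gradient flow started there never leaves $\mathcal Q$, and it exists for all time because $\pi$ and $\mu$ stay bounded. On $\mathcal Q$ the leading coefficient of $e$ is bounded away from zero, so (E.1) gives $L\ge c>0$. This proves Theorem 3. $\square$

**Step 5: A hidden mode is dragged to instability.** Let the input be white with unit variance. Consider the boundary point $\theta_0$ given by
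$$A=\begin{pmatrix}0&0\\ \tfrac12&1\end{pmatrix},\qquad B=\begin{pmatrix}4\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},$$
padded with zeros if $n>2$. Near $\theta_0$, let $\lambda$ be the simple eigenvalue near one, and split $M(z)=w/(1-\lambda z)+\tilde M(z)$ by the corresponding spectral projection. With $s=1-\lambda^2>0$,
$$L=\frac{w^2}{2s}+L_1,\qquad L_1=w\big(\tilde M(\lambda)-\lambda\big)+\tfrac12\|\tilde M-z\|^2.$$
The functions $w$, $s$ and $L_1$ are analytic near $\theta_0$. At $\theta_0$ we have $w=s=0$, $\tilde M=4$ and $L_1=17/2$.

The right and left eigenvectors at $\theta_0$ are $(0,1)^\top$ and $(\frac12,1)$. First-order perturbation gives
$$ds=-dA_{12}-2\,dA_{22},\qquad dw=3(dA_{12}+dC_2),\qquad dL_1=4\,dM_0-dM_1.$$
The partial derivatives of $L_1$ in $A_{12}$, $A_{22}$ and $C_2$ are $-1$, $0$ and $1$. Hence, at $\theta_0$,
$$\langle\nabla s,\nabla L_1\rangle=1,\qquad\langle\nabla w,\nabla L_1\rangle=0,\qquad|\nabla w|^2=18.$$

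Put $u=w/s$, so that $\nabla L=\nabla L_1+u\nabla w-\frac12u^2\nabla s$. For $|u|\le1$, gradient flow satisfies
$$\dot s=-1+O(|u|+|\theta-\theta_0|),\qquad s\,\dot u=-17u+O(u^2+|\theta-\theta_0|).$$
Fix a small $u_0>0$, and then a small ball around $\theta_0$. Inside this ball the flow cannot leave the region $|u|\le u_0$. In that region it has bounded speed and $\dot s\le-\frac12$.

The points close enough to $\theta_0$ with $s>0$ and $|w|<u_0s$ form a nonempty open subset of $\Omega$, since $ds$ and $dw$ are independent. From such a point the flow reaches $s=0$ within time $2s$, before it can leave the ball. Along the way $L\ge L_1\ge8$. This proves Proposition 4. $\square$
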